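# When does the dimension jump? Regular histograms at the minimal penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number $D\le N$ of bins of a regular histogram is chosen from $n$ observations by maximum likelihood with penalty $cD/n$. The selected dimension is known to collapse as $c$ crosses $1/2$. We determine how it collapses, and find a phase transition at $N=(n^2\log n/(2V^2))^{1/3}$, where $V$ is the integral of the reciprocal of the density. Below this size there is no dimension jump: the selected dimension follows a continuous deterministic curve. Above it there is exactly one macroscopic jump, whose size and position we compute. We also find the second-order term of the minimal penalty and, for the uniform density, the exact blow-up of the risk as $c$ decreases to $1/2$.

AMS subject classifications: 62G07, 62G20, 60F10.
Key words and phrases: Dimension jump, Histogram, Minimal penalty, Model selection, Slope heuristics.

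## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $s$ on $[0,1]$, distribution $P$ and empirical measure $P_n$. Let $\hat s_D$ be the histogram with $D$ bins of equal length. The penalized maximum likelihood choice $\hat D$ is the smallest minimizer of

$$\mathrm{crit}(D)=-P_n(\log\hat s_D)+\mathrm{pen}(D),\qquad 1\le D\le N. \tag{1.1}$$

We write $\hat D(c)$ when $\mathrm{pen}(D)=cD/n$. Akaike's criterion corresponds to $c=1$.

Castellan (1999) identified $1/2$ as the critical constant. For $N$ at most of order $n/(\log n)^2$, she proved a risk bound for every $c>1/2$. She also showed that for $c<1/2$ and the uniform density, $\hat D(c)$ is of order $N$. The constants in both results degenerate as $c\to1/2$.

This collapse is now called the *dimension jump*, and it is used to calibrate penalties from the data. It has been established for Gaussian models by Birgé and Massart (2007), for regressograms by Arlot and Massart (2009), for least-squares density estimation by Lerasle (2012), and for maximum likelihood histograms by Saumard (2010). These theorems compare constants on the two sides of a small window around the critical value. They do not describe the inside of the window, and so do not say whether there is one large jump or many small ones. The survey of Arlot (2019) discusses this distinction and the several definitions of the jump to which it leads.

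For nested Gaussian models of dimensions $0,\dots,N$ and zero signal, the answer is classical. The jumps are the lengths of the faces of the concave majorant of a random walk. They are distributed as the cycle lengths of a uniform permutation (see Abramson and Pitman 2011), so the largest is of order $N$.

Regular partitions are not nested, and Castellan's range of $N$ reaches sizes at which the likelihood ratio departs from its chi-square approximation. We ask whether the dimension really jumps in her setting. To our knowledge this has not been studied. We show that the upper envelope of the maximized log-likelihood is asymptotically

$$\text{constant}+\frac D2+\sqrt{\frac{D\log D}{3}}+\frac{VD^2}{12n},\qquad V=\int_0^1\frac1s .$$

The square-root term is concave. It arises because neighbouring partitions have likelihood ratios with correlation $2/3$, instead of nearly $1$. The last term is convex, and is the correction of Williams (1976) to the mean of the likelihood ratio. A macroscopic jump occurs exactly when the envelope fails to be concave, that is, when $N$ is asymptotically larger than

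$$N^*=\Big(\frac{n^2\log n}{2V^2}\Big)^{1/3}. \tag{1.2}$$

Several ingredients have precedents. The factor $2/3$ is the variance factor of averaged shifted histograms (Scott 1985), and Arlot and Lerasle (2016) computed variances of increments of least-squares criteria. Our limiting Gaussian field has the two-level structure of Derrida (1985). The comparison with it adapts the smoothed-maximum method of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013) to exponential moments.

Section 2 gives the framework and some elementary bounds. The theorems are stated in Section 3. Section 4 establishes the exponential bounds from which they are derived in Section 5.

## 2 The statistical framework

### 2.1 Notation and assumptions

Let $m_D$ be the regular partition with $D$ pieces, and put

$$\hat s_D=D\sum_{I\in m_D}P_n(I)\mathbb 1_I,\qquad s_D=D\sum_{I\in m_D}P(I)\mathbb 1_I .$$

We use $K(p,q)=\int p\log(p/q)$ and $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. The density $s$ is fixed, and $N$ depends on $n$. We assume throughout:

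**(A1)** $s\ge\rho>0$, $N\to\infty$, and $N\le n/(B\log^2 n)$ for some constant $B>0$.

**(A2)** For every $\varepsilon>0$, $\ \max_{\varepsilon N\le D\le N}n\|s-s_D\|_2^2=o(\sqrt{N\log N})$.

The bounds in (A1) are Castellan's. Assumption (A2) says that the largest models have negligible bias. It always holds for the uniform density. It holds for Lipschitz densities when $N\ge n^{2/5}$. It also holds for all densities of bounded variation when $N\ge n^{2/3}$, a range which contains both sides of $N^*$.

The letter $C$ denotes constants that may depend on $s$, $B$ and any parameters held fixed in the argument.

### 2.2 The likelihood ratio on a given partition

Put

$$\Lambda_D=nK(\hat s_D,s_D),\qquad R_D=nP_n\big(\log(s_D/s)\big).$$

Minimizing (1.1) amounts to maximizing $\Lambda_D+R_D-n\,\mathrm{pen}(D)$.

Let $\varphi(k,\lambda)=k\log(k/\lambda)-k+\lambda$. For a Poisson variable $\mathcal N$ with mean $\lambda$, let $g(\lambda)=\mathbb E\varphi(\mathcal N,\lambda)$.

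**Lemma 2.1.** *For $\lambda\ge1$ and $x\geq 0$, one has $\mathbb P[\varphi(\mathcal N,\lambda)>x]\le2e^{-x}$. Moreover,*

$$g(\lambda)=\frac12+\frac1{12\lambda}+O(\lambda^{-3/2}),\qquad
\Big\|\varphi(\mathcal N,\lambda)-g(\lambda)-\frac{(\mathcal N-\lambda)^2-\mathcal N}{2\lambda}\Big\|_{\mathbb L^2}=O(\lambda^{-1/2}).$$

*Proof.* The first claim is Chernoff's bound on the two tails. With $u=\mathcal N/\lambda-1$, we have $\varphi=\lambda[(1+u)\log(1+u)-u]$. On $[-1,\infty)$ the bracket equals $u^2/2+O(|u|^3)$, and also $u^2/2-u^3/6+u^4/12+O(|u|^5)$. Now use $\mathbb Eu^2=\lambda^{-1}$, $\mathbb Eu^3=\lambda^{-2}$, $\mathbb Eu^4=3\lambda^{-2}+\lambda^{-3}$ and $\mathbb E|u|^r=O(\lambda^{-r/2})$. □

We centre the likelihood ratio by setting

$$e(D)=\sum_{I\in m_D}g(nP(I)),\qquad T_D=\Lambda_D-e(D).$$

By Lemma 2.1, uniformly in $D\le N$,

$$e(D)=\frac D2+(1+o(1))\frac{D^2}{12n}\int\frac1{s_D}. \tag{2.1}$$

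Here $\int 1/s_D\le1/\rho$, and $\int1/s_D\to V$ as $D\to\infty$ because $s_D\to s$ in $\mathbb L^1$.

We need two crude bounds. Agrawal (2020) proved that $\mathbb Ee^{t\Lambda_D}\le(1-t)^{-(D-1)}$ for $0\le t<1$, for every sample size and all cell probabilities. Taking $t=1/2$ gives

$$\mathbb P[\Lambda_D>3D+x]\le e^{-(D+x)/2},\qquad x\ge0. \tag{2.2}$$

Next, fix $A>0$, let $M\le n/(B\log^2n)$ be large, and let the sample size lie in $[n/2,2n]$. Bernstein's inequality and a union bound show that, with probability at least $1-M^{-A}$,

$$\max_{D\le M}\|\hat s_D/s_D-1\|_\infty\le C\sqrt{M\log M/n}=o(1). \tag{2.3}$$

## 3 Model selection at the minimal penalty

### 3.1 The dimension jump

As $c$ runs through $\mathbb R$, the right-continuous step function $\hat D(c)$ decreases from $N$ to $1$. Let

$$\Delta_n=\max_c\,[\hat D(c-)-\hat D(c)]$$

be its largest jump, and let $\hat c$ be the first point at which a jump of this size occurs.

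**Theorem 3.1.** *Suppose that $N/N^*\to\tau\in[0,\infty]$, with $N^*$ given by (1.2).*

*(i) If $\tau\le1$, then $\Delta_n/N\to0$ in probability.*

*(ii) If $\tau>1$, let $y\in[0,1)$ solve $y(1+y)^2=4\tau^{-3/2}$. Then, in probability,*

$$\hat D(\hat c-)/N\to1,\qquad \Delta_n/N\to1-y^2 .$$

*The second largest jump is $o_P(N)$, and*

$$\hat c=\frac12+\big(1+2y+3y^2+o_P(1)\big)\frac{VN}{12n}.$$

For instance, the jump covers about $67\%$ of the range when $\tau=2$, and all of it when $\tau=\infty$.

The whole path can be described. Put

$$b_n=\sqrt{\frac{N\log N}3},\qquad a_n=b_n+\frac{VN^2}{12n},\qquad w=\frac1{1+8\tau^{-3/2}}\in[0,1],$$

and let $f(x)=(1-w)\sqrt x+wx^2$. When $\tau>1$, put $t_*=w(1+2y+3y^2)$.

**Theorem 3.2.** *Suppose that $N/N^*\to\tau$. Let $t_n\to t\in\mathbb R$, with $t\ne t_*$ if $\tau>1$. Then $f(x)-tx$ has a unique maximizer $x(t)$ on $[0,1]$, and*

$$\frac1N\,\hat D\Big(\frac12+\frac{t_na_n}N\Big)\to x(t)\quad\text{in probability}.$$

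Taking $t=0$ settles the critical value: $\hat D(1/2)/N\to1$. When $N=o(N^*)$, the theorem reads

$$\frac1N\,\hat D\Big(\frac12+u\sqrt{\frac{\log N}N}\Big)\to\min\Big(1,\frac1{12u^2}\Big),\qquad u>0 .$$

**Remark.** The jump is entirely due to the Williams term. If $e(D)-D/2$ is added to $n\,\mathrm{pen}(D)$, the same proof applies with $a_n=b_n$ and $w=0$, and there is no macroscopic jump for any $N$.

These limits rest on a separation of scales by a factor $\sqrt{\log N}$. They should not be read as numerical approximations for moderate samples, and we do not determine the rate of convergence in Theorem 3.1(i).

### 3.2 The second-order term of the minimal penalty

Set

$$\kappa_0=\frac1{\sqrt3}\approx0.577,\qquad \kappa_1=\frac{1+\sqrt2}{\sqrt3}\approx1.394 .$$

**Theorem 3.3.** *Let $\kappa\geq0$ and suppose that, uniformly in $n$ and $D\le N$,*

$$n\,\mathrm{pen}(D)=e(D)+\kappa\sqrt{D\log D}+O(\sqrt D).$$

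*(i) In probability, $\hat D/N\to1$ if $\kappa<\kappa_0$, and $\hat D/N\to0$ if $\kappa>\kappa_0$.*

*(ii) If $s$ is uniform and $\kappa>\kappa_0$, then $\hat D=O_P(1)$, and*

$$n\,\mathbb E\,h^2(s,\hat s_{\hat D})=\begin{cases}N^{\,1-\frac32(\kappa-\kappa_0)^2+o(1)}&\text{if }\kappa_0<\kappa<\kappa_1,\\ O(1)&\text{if }\kappa>\kappa_1.\end{cases}$$

When $N=O(n^{2/3})$, (2.1) allows $e(D)$ to be replaced by $D/2$.

There are thus two minimal penalties at second order, one in probability and one for the risk. Both are below what a union bound over models suggests. Indeed $T_D$ has variance about $D/2$, and summing the corresponding Gaussian tails $D^{-\kappa^2}$ gives the thresholds $1$ and $\sqrt2$.

### 3.3 The risk near the critical constant

For the uniform density and fixed $c>1/2$, Castellan's risk bound reduces to $C(c)/n$. The next result gives the exact blow-up of the best asymptotic constant.

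**Theorem 3.4.** *Let $s$ be uniform and $c=1/2+\delta$, where $\delta=\delta_n>0$ tends to $0$ and $\sqrt{\log N/N}+N/n=o(\delta)$. Then*

$$\hat D(c)=(1+o_P(1))\frac{\log(1/\delta)}{6\delta^2},\qquad
\mathbb E\,h^2(s,\hat s_{\hat D(c)})\sim\frac{\log(1/\delta)}{48\,\delta^2\,n}.$$

## 4 Exponential bounds

In Sections 4.1–4.3, $M$ is an integer tending to infinity, and all estimates are uniform over the $n$ for which $M\le n/(B\log^2n)$. We put

$$L=\log M,\qquad W_M=\{D\in\mathbb N:\ M-M/L<D\le M\}.$$

### 4.1 A Poisson sample size

Extend the sample to an infinite sequence, and let $\nu$ be an independent Poisson variable with mean $n$. Let $\mathcal N_I$ count the points $X_1,\dots,X_\nu$ that fall in $I$. Put

$$\lambda_I=nP(I),\qquad \xi_I=\varphi(\mathcal N_I,\lambda_I)-g(\lambda_I),\qquad T_D^*=\sum_{I\in m_D}\xi_I .$$

**Lemma 4.1.** *For all $\varepsilon,A>0$,*

$$\mathbb P\Big[\max_{D\in W_M}|T_D-T_D^*|>\varepsilon\sqrt{ML}\Big]=O(M^{-A}).$$

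*Proof.* Since $A$ is arbitrary, it suffices to treat a single $D$. Indicating the sample size by a superscript, we have

$$T_D^*-T_D=\Lambda_D^{(\nu)}-\Lambda_D^{(n)}+\varphi(\nu,n).$$

Outside probability $2M^{-A}$ we have $\varphi(\nu,n)\le AL$, and hence $|\nu-n|\le C\sqrt{nL}$. Condition on such a value of $\nu$. Put $j=n\wedge\nu$, $k=n\vee\nu$, $u=\log(\hat s_D^{(j)}/s_D)$ and $v=\log(\hat s_D^{(k)}/s_D)$. Each histogram maximizes the likelihood of its own sample, so

$$\sum_{j<i\le k}u(X_i)\le\Lambda_D^{(k)}-\Lambda_D^{(j)}\le\sum_{j<i\le k}v(X_i).$$

Given $X_1,\dots,X_j$, the terms on the left are independent with mean $-K(s_D,\hat s_D^{(j)})$. Given the unordered sample of size $k$, those on the right are drawn without replacement from a population with mean $K(\hat s_D^{(k)},s_D)$.

By (2.2) and (2.3), outside probability $O(M^{-A})$, both $\|u\|_\infty$ and $\|v\|_\infty$ are at most $C\sqrt{ML/n}$, and both means are $O(M/n)$. Here we used that $K(p,q)\le2K(q,p)$ when $1/2\le p/q\le2$, a consequence of Lemma 2.3 of Castellan (1999).

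Hoeffding's inequality holds with and without replacement (Hoeffding 1963). Outside a further probability $O(M^{-A})$, it bounds both sums in absolute value by

$$C\Big[(k-j)\frac Mn+\sqrt{\frac{ML}n}\sqrt{(k-j)L}\Big]\le C\sqrt{ML}\,\Big[\sqrt{\frac Mn}+\Big(\frac{L^3}n\Big)^{1/4}\Big]=o(\sqrt{ML}).\qquad\square$$

### 4.2 Neighbouring partitions

**Lemma 4.2.** *Uniformly in $D,D'\in W_M$,*

$$M^{-1}\,\mathrm{Cov}(T_D^*,T_{D'}^*)=\tfrac13+\tfrac16\mathbb 1_{D=D'}+o(1).$$

*Proof.* Let $Q_I=(\mathcal N_I-\lambda_I)^2-\mathcal N_I$, which is centred with variance $2\lambda_I^2$. For disjoint sets,

$$Q_{I\cup J}=Q_I+Q_J+2(\mathcal N_I-\lambda_I)(\mathcal N_J-\lambda_J).$$

It follows that $\mathrm{Cov}(Q_I,Q_J)=2\lambda_{I\cap J}^2$ for arbitrary $I$ and $J$. By Lemma 2.1 and the independence of the cells, $T_D^*-\sum_{I\in m_D}Q_I/(2\lambda_I)$ has variance $o(M)$. Therefore

$$\mathrm{Cov}(T_D^*,T_{D'}^*)=\tfrac12\sigma(s)+o(M),\qquad \sigma(s)=\sum_{I\in m_D}\sum_{J\in m_{D'}}\frac{P(I\cap J)^2}{P(I)P(J)} .$$

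If $D=D'$, then $\sigma(s)=D$. It remains to show that $\sigma(s)=\frac23M+o(M)$ when $D<D'$.

Take first $s=1$, and let $d=\gcd(D,D')$. The point $i/D$ cuts a cell of $m_{D'}$ in proportions $u_i$ and $1-u_i$, where $u_i$ is the fractional part of $iD'/D$. No cell is cut twice. As $i$ runs from $0$ to $D-1$, $u_i$ runs $d$ times through the multiples of $d/D$ in $[0,1)$. Hence

$$\sigma(1)=\frac D{D'}\Big(D'-2\sum_iu_i(1-u_i)\Big)=D-\frac{D^2-d^2}{3D'} .$$

Since $d\le D'-D\le M/L$, this is $\frac23M+o(M)$. For a positive continuous function $s$, each nonzero term of $\sigma(s)$ is uniformly $1+o(1)$ times the corresponding term of $\sigma(1)$.

In general, choose a continuous $s_1\ge\rho$ with $\|s-s_1\|_1\le\varepsilon$. The partial derivatives of $a^2/(bb')$ are bounded in absolute value by $2M/\rho$ on the convex set where $0\le a\le b\wedge b'$ and $b,b'\ge\rho/M$. Each cell meets at most three cells of the other partition. Thus $|\sigma(s)-\sigma(s_1)|\le CM\varepsilon$, and we let $\varepsilon\to0$. □

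### 4.3 Large deviations of a local maximum

Define

$$Z_M=\max_{D\in W_M}\frac{T_D}{\sqrt{ML}},\qquad
\mathcal I(\kappa)=\begin{cases}\frac32(\kappa-\kappa_0)^2,&\kappa\le\sqrt3,\\ \kappa^2-1,&\kappa\ge\sqrt3.\end{cases}$$

**Proposition 4.3.** *For $\kappa>\kappa_0$, $\ \mathbb P[Z_M>\kappa]=M^{-\mathcal I(\kappa)+o(1)}$. For $\kappa<\kappa_0$, $\ \mathbb P[Z_M<\kappa]=M^{-\mathcal I(\kappa)+o(1)}$.*

*Proof.* We argue along an arbitrary admissible sequence of pairs $(M,n)$. Vectors are indexed by $W_M$, and $\|\cdot\|$ is the maximum norm.

*Step 1: independent blocks.* Cut $[0,1]$ into $q=\lceil\sqrt M\rceil$ equal intervals $J_1,\dots,J_q$, and put

$$Y_b=\Big(M^{-1/2}\sum_{I\in m_D,\ I\subset J_b}\xi_I\Big)_{D\in W_M},\qquad S=\sum_{b=1}^qY_b .$$

The vectors $Y_b$ are independent and centred. Let $Y_b'$ be centred Gaussian vectors with the same covariances, independent of each other and of the $Y_b$.

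By Lemma 2.1, $\mathbb Ee^{u\xi_I}\le e^{Cu^2}$ for $|u|\le1/2$. A sum $\Sigma$ of at most $q$ such variables over disjoint cells therefore satisfies $\mathbb Ee^{|\Sigma|/(2\sqrt q)}\le C$. Every coordinate of $\sqrt M\,Y_b$, and of $T^*-\sqrt M\,S$, is such a sum. Hence

$$\mathbb P\big[\|Y\|>xM^{-1/4}\big]\le CMe^{-x/3} \tag{4.1}$$

for $Y=Y_b$ and for $Y=T^*/\sqrt M-S$. The same bound holds for $Y=Y_b'$, whose coordinates have variance $O(M^{-1/2})$.

By (4.1) and Lemma 4.1, for every $\varepsilon>0$ the probability that $Z_M$ and $\max_DS_D/\sqrt L$ differ by more than $\varepsilon$ is smaller than any power of $1/M$. As $\mathcal I$ is continuous, it suffices to treat $\max_DS_D/\sqrt L$. Each coordinate of $T^*/\sqrt M-S$ has variance $O(M^{-1/2})$, so $S$ also has the covariance given in Lemma 4.2.

*Step 2: replacement by Gaussian vectors.* Fix $t\in\mathbb R$ and $\gamma>0$. Put $\theta=t\sqrt L$, $\beta=\gamma\sqrt L$ and

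$$\Psi(x)=\Big(\sum_{D\in W_M}e^{\beta x_D}\Big)^{\theta/\beta}.$$

Then

$$\big|\log\Psi(x)-\theta\max_Dx_D\big|\le|t|L/\gamma,\qquad \Big|\log\frac{\Psi(x+v)}{\Psi(x)}\Big|\le|\theta|\,\|v\|. \tag{4.2}$$

The $j$-th derivative of $r\mapsto\log\Psi(x+rv)$ is $\theta\beta^{j-1}$ times the $j$-th cumulant of $v$ under a probability on $W_M$. So for $0\le r\le1$,

$$\Big|\frac{d^3}{dr^3}\Psi(x+rv)\Big|\le CL^{3/2}\|v\|^3e^{|\theta|\|v\|}\,\Psi(x).$$

By (4.1), $\mathbb E\big[\|Y\|^3e^{|\theta|\|Y\|}\big]\le CL^3M^{-3/4}$ for $Y=Y_b$ and $Y=Y_b'$.

Let $H=\sum_{i<b}Y_i'+\sum_{i>b}Y_i$. Expand $\Psi$ to second order at $H$. The first two moments of $Y_b$ and $Y_b'$ agree, and so

$$|\mathbb E\Psi(H+Y_b)-\mathbb E\Psi(H+Y_b')|\le CL^{9/2}M^{-3/4}\,\mathbb E\Psi(H).$$

For large $M$ we also have $\mathbb E\Psi(H+Y_b')\ge\mathbb E\Psi(H)\,\mathbb Ee^{-|\theta|\|Y_b'\|}\ge\frac12\mathbb E\Psi(H)$. Each replacement thus multiplies the expectation by $1+O(L^{9/2}M^{-3/4})$. After $q$ replacements,

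$$\mathbb E\Psi(S)=(1+o(1))\,\mathbb E\Psi(G),\qquad G=\sum_bY_b' .$$

*Step 3: the exchangeable field.* Let $G^0_D=\zeta/\sqrt3+\zeta_D/\sqrt6$, where $\zeta$ and the $\zeta_D$ are independent standard normal variables, independent of $G$. The covariances of $G$ and $G^0$ differ uniformly by $o(1)$. Direct differentiation gives

$$\sum_{D,D'}|\partial_D\partial_{D'}\Psi|\le(\theta^2+2|\theta|\beta)\Psi\le CL\,\Psi .$$

By Gaussian integration by parts, $\psi(r)=\mathbb E\Psi(\sqrt r\,G+\sqrt{1-r}\,G^0)$ therefore satisfies $|\psi'|\le o(L)\,\psi$ on $(0,1)$. Hence $\log\mathbb E\Psi(S)=\log\mathbb E\Psi(G^0)+o(L)$. Using (4.2) and letting $\gamma\to\infty$, we obtain

$$\log\mathbb E\,e^{\theta\max_DS_D}=\log\mathbb E\,e^{\theta\max_DG^0_D}+o(L). \tag{4.3}$$

*Step 4: the exponent.* Let $\zeta^*=\max_D\zeta_D$, a maximum of $M^{1-o(1)}$ independent normal variables. For $z>\sqrt2$, $\mathbb P[\zeta^*>z\sqrt L]=M^{1-z^2/2+o(1)}$. For $z<\sqrt2$, $\mathbb P[\zeta^*<z\sqrt L]$ is smaller than any power of $1/M$. Also $\mathbb Ee^{u\zeta^*}\le Me^{u^2/2}$ for all real $u$, so Varadhan's lemma applies. It shows that (4.3), divided by $L$, converges to

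$$\frac{t^2}6+\sup_{z\ge\sqrt2}\Big(\frac{tz}{\sqrt6}+1-\frac{z^2}2\Big)=\begin{cases}\kappa_0t+t^2/6,&t\le2\sqrt3,\\1+t^2/4,&t\ge2\sqrt3.\end{cases}$$

This function is finite and differentiable on $\mathbb R$, and its Legendre transform is $\mathcal I$. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $\max_DS_D/\sqrt L$ satisfies a large deviation principle with speed $L$ and rate function $\mathcal I$. □

**Corollary 4.4.** *Let $\kappa>\kappa_0$ and $0<a<\mathcal I(\kappa)$. For all large $n$ and all $x\ge1$,*

$$\mathbb P\big[\,T_D>\kappa\sqrt{D\log D}\ \text{ for some } D\in[x,N]\,\big]\le Cx^{-a}.$$

*Proof.* We may suppose that $x$ is large. Cover the integers of $[x,N]$ by consecutive windows $W_M$ with $x\le M\le N$, starting from $M=N$. At most $O(j)$ of these $M$ lie in $[2^j,2^{j+1})$. On $W_M$ we have $D\log D\sim ML$. Apply Proposition 4.3 with some $\kappa'\in(\kappa_0,\kappa)$ such that $\mathcal I(\kappa')>a$, and sum over the windows. □

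### 4.4 The envelope of the likelihood

Put $U_D=T_D+R_D$, so that $\hat D$ maximizes $U_D+e(D)-n\,\mathrm{pen}(D)$.

**Proposition 4.5.** *There are numbers $\varepsilon_n\to0$ and events $\Omega_n$, with $\mathbb P(\Omega_n)\to1$, on which:*

*(a) $U_D/b_n\le\sqrt{D/N}+\varepsilon_n$ for every $D\le N$;*

*(b) for every $x\in[0,1]$, some $D\le N$ satisfies $|D/N-x|\le\varepsilon_n$ and $U_D/b_n\ge\sqrt x-\varepsilon_n$.*

*Proof.* It suffices to prove this with an arbitrary fixed $\varepsilon$ in place of $\varepsilon_n$. We have $\mathbb Ee^{R_D}=1$ and

$$\mathbb Ee^{-R_D}=\Big(1+\int\frac{(s-s_D)^2}{s_D}\Big)^n .$$

By Markov's inequality, with probability at least $1-2/N$, all $D\le N$ satisfy

$$-n\|s-s_D\|_2^2/\rho-2\log N\le R_D\le2\log N. \tag{4.4}$$

Since $T_D\le\Lambda_D$, (2.2) shows that outside probability $O(N^{-2})$,

$$\max_{D\le N^{1/3}}T_D\le4N^{1/3}. \tag{4.5}$$

Claim (a) follows from (4.4), (4.5) and Corollary 4.4 with $x=N^{1/3}$ and $\kappa=(1+\varepsilon/2)\kappa_0$.

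For fixed $x\in(0,1]$, Proposition 4.3 with $M=\lfloor xN\rfloor$ gives $\max_{D\in W_M}T_D/b_n\to\sqrt x$ in probability. On this window $R_D=o_P(b_n)$ uniformly, by (4.4) and (A2). Applying this on a sufficiently fine finite grid of values of $x$ proves (b). □

## 5 Proofs of the theorems

To prove convergence in probability, it suffices to prove convergence along every sequence of outcomes in $\Omega_n$. The next lemma applies to any such sequence or subsequence.

**Lemma 5.1.** *Let $0\le\alpha_n\to\alpha<\infty$. Let $\phi$ be continuous on $[0,1]$, and suppose that $\max_{D\le N}|\phi_n(D)-\phi(D/N)|\to0$. If $D_n$ maximizes $\alpha_nU_D/b_n+\phi_n(D)$, then every limit point of $D_n/N$ maximizes $F(x)=\alpha\sqrt x+\phi(x)$ on $[0,1]$.*

*Proof.* The maximum is at most $F(D_n/N)+o(1)$ by Proposition 4.5(a), and at least $\max F-o(1)$ by (b). □

### 5.1 Proof of Theorems 3.1 and 3.2

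We have

$$\frac{b_n}{VN^2/(12n)}=8\Big(\frac{N^*}N\Big)^{3/2}\sqrt{\frac{3\log N}{2\log n}}\ \longrightarrow\ 8\tau^{-3/2}.$$

When $\tau=0$, this is seen by treating $N\le\sqrt n$ and $N>\sqrt n$ separately. Thus $b_n/a_n\to1-w$. By (2.1), uniformly in $D\le N$,

$$\big(e(D)-D/2\big)/a_n=w(D/N)^2+o(1).$$

For $c_n=1/2+t_na_n/N$, the minimizers of (1.1) are the maximizers of

$$\frac{U_D+e(D)-D/2}{a_n}-t_n\frac DN. \tag{5.1}$$

Let $\mathcal A(t)$ be the set of maximizers of $f(x)-tx$ on $[0,1]$, with $\mathcal A(-\infty)=\{1\}$ and $\mathcal A(+\infty)=\{0\}$. Apply Lemma 5.1 to (5.1), after dividing by $|t_n|$ if $|t_n|\to\infty$. This gives the following property.

(∗) *If $t_n\to t\in[-\infty,\infty]$ along a subsequence, then all limit points of $\hat D(c_n)/N$ and of $\hat D(c_n-)/N$ along it belong to $\mathcal A(t)$.*

Here we used that $\hat D(c_n-)$ also minimizes the criterion at $c_n$. In particular, if jumps of size at least $\varepsilon N$ occur at the points $c_n$, then $\mathcal A(t)$ contains at least two points for every limit point $t$ of $t_n$.

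• *The case $\tau\le1$.* Here $1-w\ge8w$, so

$$f''(x)=2w-\tfrac14(1-w)x^{-3/2}<0\quad\text{on }(0,1).$$

Every $\mathcal A(t)$ is a single point, and both theorems follow from (∗).

• *The case $\tau>1$.* Here $(1-w)/w=2y(1+y)^2$. Expanding the right-hand side verifies the identity

$$\frac{f(z^2)-t_*z^2}w=y^2(1+2y)+(z-y)^2(z-1)(z+1+2y).$$

Hence $\mathcal A(t_*)=\{y^2,1\}$. Maximizers move to the left as $t$ increases. So $\mathcal A(t)=\{1\}$ for $t<t_*$, and $\mathcal A(t)\subset[0,y^2]$ for $t>t_*$. In the latter case $\mathcal A(t)$ is a single point. This is trivial if $y=0$. If $y>0$, it holds because

$$f''(x)/w\le2-\frac{(1+y)^2}{2y^2}<0\quad\text{on }(0,y^2].$$

Theorem 3.2 now follows from (∗).

No set $\mathcal A(t)$ meets $(y^2,1)$. By (∗) and compactness, for large $n$ the whole path $\hat D(\cdot)/N$ avoids any given closed subinterval of $(y^2,1)$. Since it decreases from $1$ to $1/N$, it jumps over that subinterval.

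On the other hand, (∗) shows that any sequence of jumps of size at least $\varepsilon N$ has $t_n\to t_*$, and goes from $(1+o(1))N$ to $(y^2+o(1))N$. A monotone path contains at most one such jump. This jump is therefore the largest, and all others are $o(N)$. Finally,

$$t_*a_n/N\sim(1+2y+3y^2)\,VN/(12n),$$

which gives its position. □

### 5.2 Proof of Theorem 3.3

Uniformly in $D\le N$,

$$\frac{n\,\mathrm{pen}(D)-e(D)}{b_n}=\frac\kappa{\kappa_0}\sqrt{\frac DN}+o(1).$$

Part (i) follows from Lemma 5.1 with $F(x)=(1-\kappa/\kappa_0)\sqrt x$.

Now let $s=1$ and $\kappa>\kappa_0$. Then $R_D=0$, and $\hat D$ maximizes

$$\Theta(D)=T_D-\kappa\sqrt{D\log D}+O(\sqrt D),$$

where $\Theta(1)\ge-C$. The inequality $2h^2\le K$ and (2.2) give

$$2nh^2(s,\hat s_{\hat D})\le\Lambda_{\hat D}\le3\hat D+\Xi,\qquad \Xi=\sum_{D\le N}(\Lambda_D-3D)_+,\qquad \mathbb E\,\Xi\le C. \tag{5.2}$$

Also, when $\|\hat s_D-1\|_\infty\le1/2$, Taylor's formula gives

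$$\Lambda_D=\big(4+O(\|\hat s_D-1\|_\infty)\big)\,nh^2(s,\hat s_D). \tag{5.3}$$

• *Upper bounds.* Let $0<a<\mathcal I(\kappa)$, and choose $\kappa'\in(\kappa_0,\kappa)$ with $\mathcal I(\kappa')>a$. If $\hat D$ exceeds a large constant, then $\Theta(\hat D)\ge\Theta(1)$ forces $T_{\hat D}>\kappa'\sqrt{\hat D\log\hat D}$. Corollary 4.4 gives $\mathbb P[\hat D\ge x]\le Cx^{-a}$.

Thus $\hat D=O_P(1)$ and $\mathbb E\hat D\le C\sum_{x\le N}x^{-a}$. Since $\mathcal I(\kappa_1)=1$, (5.2) yields both upper bounds on the risk.

• *Lower bound.* Let $\kappa_0<\kappa<\kappa+\varepsilon<\kappa_1$. By Proposition 4.3, the event $\{Z_N>\kappa+\varepsilon\}$ has probability $N^{-\mathcal I(\kappa+\varepsilon)+o(1)}$. On this event, for large $n$,

$$\Theta(\hat D)\ge\tfrac\varepsilon2\sqrt{N\log N}. \tag{5.4}$$

We next remove an event of probability $O(N^{-2})$, which is negligible because $\mathcal I(\kappa+\varepsilon)<1$. We use (2.3), (4.5), and Corollary 4.4 with level $3$, $a=6$ and $x=N^{1/3}$. On what remains, every $D\le N$ satisfies

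$$T_D\le3\sqrt{D\log D}+4N^{1/3},\qquad \|\hat s_D-1\|_\infty=o(1).$$

Then (5.4) implies that $\hat D\ge(\varepsilon/8)^2N$ and $T_{\hat D}\ge0$. Hence $\Lambda_{\hat D}\ge e(\hat D)\ge\hat D/2$. By (5.3),

$$n\,\mathbb Eh^2(s,\hat s_{\hat D})\ge N^{1-\mathcal I(\kappa+\varepsilon)+o(1)} .$$

Letting $\varepsilon\to0$ completes the proof. □

### 5.3 Proof of Theorem 3.4

Write $\hat D=\hat D(c)$ and $M=\lceil\delta^{-2}\log(1/\delta)\rceil$. The assumptions give $M=o(N)$ and $\log M\sim2\log(1/\delta)$. By (2.1), $e(D)-D/2=o(\delta D)$ uniformly in $D\le N$. So $\hat D$ maximizes

$$\Lambda_D-cD=T_D-(1+o(1))\,\delta D,$$

whose value at $D=1$ is $-c\ge-1$.

For large $n$, every $D\ge40M$ satisfies $\delta D/2\ge2\sqrt{D\log D}$. Such a $D$ can be selected only if $T_D>2\sqrt{D\log D}$. As $\mathcal I(2)=3$, Corollary 4.4 gives $\mathbb P[\hat D\ge x]\le Cx^{-2}$ for $x\ge40M$. Therefore

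$$\mathbb E\big[\hat D\,\mathbb 1_{\hat D>40M}\big]\to0. \tag{5.5}$$

Apply Proposition 4.5 and Lemma 5.1 with $N'=40M$ in place of $N$. Since $\delta N'/\sqrt{N'\log N'/3}\to\sqrt{60}$, the limiting function is $\sqrt x-\sqrt{60}\,x$. Its unique maximizer is $1/240$. With (5.5), this shows that $\hat D/M\to1/6$ in probability.

With probability tending to one, $T_{\hat D}$ lies between $-1$ and $C\sqrt{M\log M}$. Hence $\Lambda_{\hat D}/M\to1/12$ in probability. By (2.3) and (5.3),

$$nh^2(s,\hat s_{\hat D})/M\to1/48\quad\text{in probability}.$$

By (5.2) and (5.5), this ratio is bounded by $60$ plus a nonnegative variable whose mean tends to $0$. Its expectation therefore has the same limit. □
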